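# The Reach of ARMA Error Filters in Particle Tracking Microrheology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdiffusion exponents can be estimated by fitting fractional Brownian motion passed through an ARMA$(p,q)$ filter, which is meant to absorb everything below a crossover time $T$. We determine how large $T$ can be. Our setting is a class of drift-free Gaussian trajectories that includes the Rouse generalized Langevin equation with infinitely many modes, and fractional Brownian motion with static noise. For $q\ge1$ and $T\to\infty$, the best-fitting exponent jumps from the true value $\alpha<1$ to the viscous value $1$ at
$$\log T\sim\log\max(p,q)+\sqrt{\min(p,q)/x_*},$$
with $x_*$ explicit. We then consider trajectories of length $N=T^\nu$, $\nu>1$, and filters with $T^{o(1)}$ coefficients whose roots stay $N^{-2}$ away from the unit circle. Below an explicit threshold $\nu_*$, and apart from a boundary case, every such filter model either makes the maximum likelihood estimator converge to $1$ or cannot distinguish $\alpha$ from $1$. Above $\nu_*$, suitable orders recover $\alpha$. For the Rouse model with $\alpha=0.63$ we find $\nu_*\approx6.16$, although an elementary estimator needs only $\nu>1$.

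## 1 Introduction

The viscoelastic properties of a soft material are often read from the mean squared displacement (MSD) of a tracer particle. In many biofluids the MSD behaves like $2Dt^\alpha$ with $0<\alpha<1$, but only beyond a crossover time $T$. Shorter timescales are dominated by something else: ordinary diffusion in the generalized Langevin equation (GLE) of McKinley et al. (2009), or localization error in the model of Savin and Doyle (2005).

Ling et al. (2019) treat both situations by fitting fractional Brownian motion (fBM) passed through an ARMA filter. They prove that filters of large enough order approximate the MSD of any high-frequency noise model with a continuous spectral ratio. In their GLE simulations, an ARMA$(1,1)$ filter still performs well when subdiffusion begins at 50 frames. However, on mucus data showing two power laws, some of their filters report the first and others the second. Their theory does not say which will be reported, or how much is gained by raising the order.

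The difficulty is that a filter can serve either exponent. It can correct a subdiffusive model at short timescales, or a diffusive model at long ones. The likelihood prefers whichever correction is more accurate.

Earlier work does not make this comparison. Chen and Deo (2006) and Martin et al. (2014) study misspecified fractional models of fixed order. Moulines and Soulier (1999) and Bhansali et al. (2006) prove consistency with exponential and autoregressive corrections of growing order, and Cai (2026) treats order selection for finite ARFIMA models. In those works the true spectrum is fixed. Root-exponential rational approximation goes back to Newman (1964), with sharp rates for a fixed power singularity due to Andersson (1994) and Stahl (2003). Song (2026) shows that forecasting a fixed fractional process with excess risk $\epsilon$ takes $\Theta(\log^2(1/\epsilon))$ linear states. In our problem both competing fits need order $\log^2T$. The outcome therefore depends on the exact constants, uniformly in $T$ and in the fitted exponent.

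In this article we compute these constants. They give matching lower and upper bounds on the order needed to see past a crossover. For filters with $T^{o(1)}$ coefficients, they also give the critical trajectory length.

Section 2 describes the models and Section 3 states the results. Section 4 applies them to the GLE and to static noise, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Models

### 2.1 Filtered Fractional Brownian Motion

We measure time in frames and observe $N$ increments of a one-dimensional, mean-zero Gaussian trajectory with stationary increments. Write $\langle u\rangle=(2\pi)^{-1}\int_{-\pi}^\pi u(\omega)\,d\omega$. An increment spectrum $h$ has $N\times N$ covariance matrix $\Sigma_N(h)$, with entries $\langle he^{i(j-j')\omega}\rangle$, and Gaussian loglikelihood $\ell_N(h)$.

For fBM with MSD $t^a$, the spectrum is
$$f_a(\omega)=4\Gamma(1+a)\sin(\pi a/2)\,\sin^2(\omega/2)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-a}.\tag{2.1}$$
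The fitted exponent $a$ ranges over a compact interval $\mathcal A\subset(0,2)$ containing $\alpha$ and $1$. The ARMA$(p,q)$ model of Ling et al. (2019) has spectra $rf_a$, with $r$ in the class $\mathcal R_{p,q}$ of functions
$$r(\omega)=e^{\varkappa}\,\frac{\prod_{j=1}^q|1-\rho_je^{i\omega}|^2}{\prod_{j=1}^p|1-\rho'_je^{i\omega}|^2},\qquad \varkappa\in\mathbb R,\quad|\rho_j|,|\rho_j'|<1.\tag{2.2}$$
Nonreal roots occur in conjugate pairs, and $r(0)=2D$.

### 2.2 Crossover Spectra

Put $\lambda=\tan(\omega/2)$ and $w=\lambda^2$. For a bounded function $\theta$ of bounded support, let
$$\Psi_\theta(\omega)=\exp\Big\{-\int_0^\infty\frac{2y\,\theta(y)}{y^2+\lambda^2}\,dy\Big\}.$$
We say that a spectrum proportional to $\Psi_\theta$ has *phase* $\theta$. Informally, $2\theta(y)$ is the log-log slope of the spectrum near $\lambda=y$. Appendix A shows that $f_a$ has a phase $\eta_a$, which tends to $(1-a)/2$ as $y\to0$.

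Fix $\alpha\in(0,1)$, $\beta\in(0,\infty)$, $\beta'\in(0,\infty]$ and $k\in\{0,1\}$. A *crossover family* is a family of spectra $f$, indexed by large $T$, whose phases $\eta$ satisfy the following conditions with constants independent of $T$.

- **(C1)** $0\le\eta\le1$, $\eta=0$ for $y>1$, and $\eta$ is $C^1$ on $(0,1/(C_0T))$ and on $(C_0/T,1/C_0)$.
- **(C2)** On $(0,1/(C_0T))$, the difference $\eta-\eta_\alpha$ has constant sign and $|\eta-\eta_\alpha|\asymp(Ty)^\beta$.
- **(C3)** On $(C_0/T,1/C_0)$ we have $|\eta-k|\asymp(Ty)^{-\beta'}$, and the upper bound extends to $y<1$. If $\beta'=\infty$, this is replaced by $\eta=k$ on $(1/T,1)$.

Thus long timescales resemble fBM with exponent $\alpha$. Short timescales resemble Brownian motion if $k=0$, and white position noise if $k=1$. For each $T$ the ratio $f/f_\alpha$ is continuous and positive, so the approximation theorem of Ling et al. (2019) applies.

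## 3 Main Results

### 3.1 The Critical Constants

Throughout, the data come from a crossover family. With the convention $\infty\cdot0=0$, define
$$J_\alpha(\sigma)=\frac1{\pi^2}\int_0^\infty\Big(\frac{\sigma-u}2-\beta(u-1)_+\Big)_+du,\qquad J_1(\sigma)=\frac1{\pi^2}\int_0^\infty\Big(\frac{\sigma-u}2-\beta'(1-u)_+\Big)_+du.$$
We shall see that, to leading order, $p=q=J_a(\sigma)\log^2T$ is what exponent $a\in\{\alpha,1\}$ needs to reach a divergence of $T^{-\sigma}$.

Clearly $J_\alpha>J_1$ on $(0,1]$. For $t\ge0$, integration gives
$$4\pi^2(J_\alpha-J_1)(1+t)=2\int_0^1\min(t+u,\,2\beta'u)\,du-\frac{2\beta}{2\beta+1}\,t^2.\tag{3.1}$$
The right side is concave, positive at zero, and tends to $-\infty$. It has a unique positive root $t_*$, and we set
$$\nu_*=1+t_*,\qquad x_*=J_\alpha(\nu_*)=\frac1{4\pi^2}\Big(1+2t_*+\frac{t_*^2}{2\beta+1}\Big).$$
Hence $J_1<J_\alpha$ on $(0,\nu_*)$, and $J_1>J_\alpha$ beyond $\nu_*$.

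### 3.2 Misspecification Bias

Ling et al. (2019) assess bias by minimizing Kullback–Leibler divergence. For infinitely long trajectories, the corresponding criterion is
$$K_{p,q}(a)=\inf_{r\in\mathcal R_{p,q}}\frac12\Big\langle\frac f{rf_a}-1-\log\frac f{rf_a}\Big\rangle .$$

**Theorem 1.** *Let $T\to\infty$, let $p\ge0$ and $q\ge1$ depend arbitrarily on $T$, and put*
$$\Lambda=\log\max(p,q)+\sqrt{\min(p,q)/x_*}.$$
*Set $a_0=1$ if $\limsup\Lambda/\log T<1$, and $a_0=\alpha$ if $\liminf\Lambda/\log T>1$. In either case, for every $\epsilon>0$,*
$$\frac{K_{p,q}(a_0)}{\inf\{K_{p,q}(a):a\in\mathcal A,\ |a-a_0|\ge\epsilon\}}\longrightarrow0 .$$

The proof is in Appendix B. Every fit within a constant factor of the optimum therefore has exponent tending to $a_0$. Beyond its reach, the filter reports a viscous fluid rather than a compromise between the two exponents.

### 3.3 Finite Trajectories

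Let $\mathcal M_{p,q}$ consist of the spectra $rf_a$ with $a\in\mathcal A$, $r\in\mathcal R_{p,q}$ and $|\rho_j|,|\rho_j'|\le1-N^{-2}$. Let $\hat\alpha_{p,q}$ be the exponent of a maximizer of $\ell_N$ over $\mathcal M_{p,q}$.

**Theorem 2.** *Let $T\to\infty$ with $\log N/\log T\to\nu\in(1,\infty)$. Suppose that $q\ge1$, $p+q=T^{o(1)}$ and $\min(p,q)/\log^2T\to x\in[0,\infty]$.*

*(a) If $x<\min\{x_*,J_\alpha(\nu)\}$, then $\hat\alpha_{p,q}\to1$ in probability.*

*(b) If $x_*<x<J_1(\nu)$, then $\hat\alpha_{p,q}\to\alpha$ in probability.*

*(c) If $x>\max\{J_\alpha(\nu),J_1(\nu)\}$, then $\mathcal M_{p,q}$ contains two spectra, with exponents $\alpha$ and $1$, whose laws are both at total variation distance $o(1)$ from the law of the data.*

These regimes cover all $(x,\nu)$ apart from their boundaries, and they meet at $(x_*,\nu_*)$. Regime (b) is nonempty exactly when $\nu>\nu_*$.

In regime (c), no estimator is uniformly consistent over the fitted model. Any confidence set with uniform 95% coverage over that model contains both $\alpha$ and $1$ with probability at least $0.9-o(1)$.

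The same threshold governs a data-driven choice of order.

**Theorem 3.** *Let $T$, $N$ and $\nu$ be as in Theorem 2. Let $\hat\alpha$ be the exponent of a maximizer of $\ell_N(h)-\tau_N(p+q)$ over $h\in\mathcal M_{p,q}$, $q\ge1$ and $p+q\le\sqrt N$. Assume that $\tau_N/\log N\to\infty$ and $\tau_N=N^{o(1)}$. Then, in probability, $\hat\alpha\to1$ if $\nu<\nu_*$, and $\hat\alpha\to\alpha$ if $\nu>\nu_*$.*

The data reveal $\alpha$ much earlier. Filter the increments by $(1+z+\dots+z^{n-1})^2$, where $z$ is the lag operator, and let $\hat V_n$ be the mean square of the output.

**Proposition 1.** *Let $T$, $N$ and $\nu$ be as in Theorem 2, and put $n=\lfloor N/\log N\rfloor$. Then $\log_2(\hat V_{2n}/\hat V_n)-2\to\alpha$ in probability.*

These three results are proved in Appendix C.

## 4 Two Physical Examples

The *Rouse model* is the zero-mass GLE with memory kernel
$$\phi(t)\propto\int_0^1\exp(-|t|u^{1/\alpha}/T)\,du .$$
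This is the kernel simulated by Ling et al. (2019), with infinitely many modes and shortest relaxation time $T$. The velocity spectrum is proportional to $\operatorname{Re}\{1/\tilde\phi(i\omega)\}$, where $\tilde\phi$ is the Laplace transform.

The *static noise model* is fBM plus independent white position error at signal-to-noise ratio $T^{-1-\alpha}$. Its spectrum is $f=f_\alpha+4T^{1+\alpha}\sin^2(\omega/2)$.

**Proposition 2.** *For $0<\alpha<1$, both models are crossover families. The Rouse model has $k=0$, $\beta'=\infty$ and $\beta=1-\alpha$, except that $\beta=1$ when $\alpha=1/2$. The static noise model has $k=1$ and $\beta=\beta'=1+\alpha$.*

The proof is in Appendix A. For the Rouse model, (3.1) yields
$$t_*=\frac{2\beta+1+\sqrt{(2\beta+1)(4\beta+1)}}{2\beta},\qquad x_*=\Big(\frac{t_*}{2\pi}\Big)^2 .$$
Thus $\nu_*\ge(5+\sqrt{15})/2\approx4.44$ for every $\alpha$, and $\nu_*\to\infty$ as $\alpha\to1$. At the value $\alpha=0.63$ used by Ling et al. (2019), $x_*\approx0.674$ and $\nu_*\approx6.16$.

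For static noise, $\nu_*=1+\sqrt{2\alpha+3}$ when $\alpha\le1/2$. When $\alpha>1/2$, $t_*$ is the positive root of
$$\Big(\frac{2\alpha+2}{2\alpha+3}+\frac1{2\alpha+1}\Big)t^2=2t+1.$$
Here the fit can report ordinary diffusion although the recorded MSD is linear on no timescale. The reason is that Brownian motion with one moving-average root near $1$ imitates white noise.

## 5 Discussion

An ARMA$(n,n)$ filter sees past crossovers as long as $\exp\{(1+o(1))\sqrt{n/x_*}\}$ frames, whereas an MA$(n)$ filter reaches only $n^{1+o(1)}$. The same flexibility lets the ARMA filter imitate subdiffusion itself, which is why $\nu_*$ is large. Proposition 1 suggests checking a fitted exponent against a direct low-frequency estimate.

Our results are asymptotic in $\log T$ and are not numerical predictions for a particular experiment. We have not treated the boundary cases, the behavior of the estimator in regime (c), or the BIC penalty, which is just too light for Theorem 3. Prescribed orders growing like a power of $T$ are covered by Theorem 1 only.

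## Appendix A: Phase Calculations

Constants $c,C>0$ may depend on the crossover family, on $\mathcal A$ and on $\epsilon$. They do not depend on $T$, $N$, $a$, the orders, or the accuracy parameter $S$ used below.

Put $L=\log T$. We also regard phases as functions of $s=-\log y$. Minkowski's inequality gives
$$\|\log\Psi_\theta\|_\infty\le2\int|\theta|\,ds,\qquad\|\log\Psi_\theta\|_2\le C\int|\theta|e^{-s/2}\,ds.\tag{A.1}$$

We use the exponential Herglotz representation (Aronszajn and Donoghue, 1956) in the following form. Suppose that a function of $w$ is analytic on the Riemann sphere minus $[-Y^2,0]$, is positive on the rest of the extended real line, and maps the upper half-plane into itself. Then it has a phase $\theta\in[0,1]$ supported in $(0,Y]$, and $\pi\theta(y)$ is its argument at $w=-y^2+i0$. By taking reciprocals, the same holds with $\theta\in[-1,0]$ for maps into the lower half-plane.

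### A.1 Fractional Brownian Motion

The increment autocovariance at lag $j\ge1$ is $\Gamma(-a)^{-1}\int_0^\infty e^{-jv}(\cosh v-1)v^{-1-a}dv$. Hence
$$f_a=1+\frac1{\Gamma(-a)}\int_0^\infty\Big\{\frac{\sinh v}{\cosh v-1+2w/(1+w)}-1\Big\}\frac{\cosh v-1}{v^{1+a}}\,dv .$$
This is analytic off $[-1,0]$. It maps the upper half-plane into itself if $a<1$, and into the lower half-plane if $a>1$. It is positive near $w=\infty$, uniformly in $a\in\mathcal A$.

So $f_a$ has a phase with $|\eta_a|\le1$, supported in a fixed interval $(0,Y]$. For $a<1$, monotonicity in $w/(1+w)$ shows that $f_a>0$ on $\mathbb R\setminus[-1,0]$, so the support lies in $(0,1]$. Also $\eta_1=0$.

The sum in (2.1) equals $\omega^{-1-a}+R_a(\omega)$, where
$$R_a(\omega)=\sum_{j\ge1}\{(2\pi j+\omega)^{-1-a}+(2\pi j-\omega)^{-1-a}\}$$
is bounded on the imaginary axis. The point $w=-y^2+i0$ corresponds to $\omega=2i\operatorname{artanh}y$. Thus $\eta_a$ is smooth for small $y$, with
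$$\eta_a(y)=\tfrac12(1-a)+O(y^{1+a}),\qquad\partial_a\eta_a(y)=-\tfrac12+O(y).\tag{A.2}$$

### A.2 The Phase Left to the Filter

Define
$$\theta_a=\eta-\eta_a-k\mathbf 1_{\{1/T<y<1\}},\qquad r_*=\Big(\frac{w+T^{-2}}{w+1}\Big)^k .$$
Then $|\theta_a|\le2$ and $f/f_a\propto r_*\Psi_{\theta_a}$. Moreover $r_*\in\mathcal R_{0,1}$, because
$$\frac{w+y^2}{w+1}\propto|1-\rho e^{i\omega}|^2,\qquad\rho=\frac{1-y}{1+y}.\tag{A.3}$$
Put $b_\alpha(s)=\beta(s-L)_+$ and $b_1(s)=\beta'(L-s)_+$.

**Lemma 1.** *For large $T$ and each $a\in\mathcal A$, there are at most four disjoint open intervals in $(1,\infty)\setminus\{L\}$, called regular, whose complement in $(-\log Y,\infty)$ has length at most $C$. On each of them, $\theta_a$ is $C^1$, has constant sign, and satisfies $|\theta_a|\le1-c$ and*
$$|\theta_a|\asymp\begin{cases}|a-\alpha|+e^{-b_\alpha(s)},&s>L,\\|a-1|+e^{-b_1(s)},&s<L.\end{cases}$$
*If $a\in\{\alpha,1\}$, then also $\theta_a\le\frac12-c$ on these intervals, $\theta_a=0$ for $s<0$, and $|\theta_a|\le Ce^{-b_a}$ everywhere.*

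*Proof.* For $s>L+C$, write $\theta_a=(\eta-\eta_\alpha)+(\eta_\alpha-\eta_a)$. By (C2), the first term has constant sign and size $e^{-b_\alpha}$. By (A.2), the second is $(a-\alpha)(\frac12+O(y))$. Outside an $s$-interval of bounded length, one term is at least twice the other in absolute value.

For $C<s<L-C$, apply the same argument to $\theta_a=(\eta-k)+(\eta_1-\eta_a)$. Enlarging $C$ gives the bounds $1-c$ and $\frac12-c$. The last two claims follow from (C1)–(C3). ∎

### A.3 Proof of Proposition 2

*Rouse model.* We have $\tilde\phi(z)\propto G(Tz)$, where $G(z)=\int_0^1v^{\alpha-1}(z+v)^{-1}dv$. Therefore
$$f(\omega)\propto\sin^2(\omega/2)\sum_jU\big(T(\omega+2\pi j)\big),\qquad U(\xi)=\frac1{2\xi^2}\Big\{\frac1{G(i\xi)}+\frac1{G(-i\xi)}\Big\}.$$
The function $zG(z)$ preserves the upper half-plane and is positive on $\mathbb R\setminus[-1,0]$. So $1/(zG(z))=\alpha+\int(z+v)^{-1}d\mu(v)$ for a finite positive measure $\mu$ on $(0,1]$. It follows that $U(\xi)=\int(\xi^2+v^2)^{-1}d\mu(v)$.

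Summing over $j$ shows that $f$ is a positive mixture of the functions $w/\{w+\tanh^2(v/2T)\}$. Its phase thus lies in $[0,1]$ and vanishes for $y>1/(2T)$.

Put $e=1-\alpha$ and $d=\sin(\pi\alpha)/(\pi e)$ for this paragraph. Writing $\int_0^1=\int_0^\infty-\int_1^\infty$ gives, for small $z$ with $|\arg z|\le\pi$,
$$G(z)=\frac\pi{\sin\pi\alpha}\,z^{-e}\{1-dz^e+O(|z|^{1+e})\}.$$
Hence, for small $\xi$ with $0\le\arg\xi\le\pi/2$,
$$U(\xi)\propto\xi^{-1-\alpha}\Big\{\cos\frac{\pi e}2+d\cos(\pi e)\,\xi^e+d^2\cos\frac{3\pi e}2\,\xi^{2e}+O(|\xi|^{3e}+|\xi|^{1+e})\Big\}.$$
The first nonzero correction is a real multiple of $\xi^\beta$, with $\beta$ as stated.

The terms with $j\ne0$ total $O(T^{-2})$. Relative to the term $j=0$, this is $O(|T\omega|^{1+\alpha})=o(|T\omega|^\beta)$. Take arguments at $\omega=2i\operatorname{artanh}y$. Since $\sin(\pi\beta/2)\ne0$, (A.2) gives (C2). The boundary values are smooth in this range, which completes (C1).

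*Static noise.* Both summands of $f$ preserve the upper half-plane and are positive on $\mathbb R\setminus[-1,0]$. So $\eta\in[0,1]$, with support in $(0,1]$. The ratio of the second summand to the first is
$$Z=\frac{cT^{1+\alpha}}{\omega^{-1-\alpha}+R_\alpha(\omega)}.$$
For small $y$ we have $|Z|\asymp(Ty)^{1+\alpha}$, and $\arg Z$ stays in a compact subset of $(0,\pi)$. For the remaining $y<1$ we have $|1/Z|\le CT^{-1-\alpha}$. The required conditions follow from $\pi(\eta-\eta_\alpha)=\arg(1+Z)$ and $\pi(\eta-1)=\arg(1+1/Z)$. ∎

## Appendix B: The Order Needed for a Given Accuracy

For $a\in\{\alpha,1\}$, define
$$I_a(S,s_0)=\frac1{\pi^2}\int_{s_0}^\infty\Big(\frac{S-s}2-b_a(s)\Big)_+ds,$$
so that $I_a(\sigma L,0)=J_a(\sigma)L^2$. We use two measures of discrepancy:
$$\delta(f,h)=\big\langle\min\{|\log(f/h)|,\log^2(f/h)\}\big\rangle,\qquad H(f,h)=\big\langle(\sqrt{h/f}-1)^2\big\rangle .$$
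The Kullback–Leibler rate $\frac12\langle f/h-1-\log(f/h)\rangle$ is at least $c\,\delta(f,h)$. When $h\ge cf$, it is at most $CH(f,h)$.

### B.1 Phases of Constant Sign

The next lemma uses the interpolation method of Gonchar (1978), in the relative-error form found in Beckermann et al. (2021).

**Lemma 2.** *Let $\theta$ have constant sign, with $|\theta|\le1$ and support in $[y_1,y_2]$. Put $\Delta=\log(y_2/y_1)$ and let $A\ge1$. Then there is $r\in\mathcal R_{n,n}$ with*
$$n\le\frac{A\Delta}{\pi^2}+C(A+\Delta)\log(2A),\qquad|\log(r/\Psi_\theta)|\le e^{-A}\min\{1,|\log\Psi_\theta|\}.$$
*Its zeros and poles lie in $-3y_2^2\le w\le-y_1^2$.*

*Proof.* By taking reciprocals we may assume $\theta\le0$. Then $\Psi_\theta$ maps the upper half-plane into the closed lower one. So $\Psi_\theta=1+F$, where $F(w)=\int(w+t)^{-1}d\mu(t)$ and $\mu$ is a positive measure on $[y_1^2,y_2^2]$ of mass at most $y_2^2$.

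The function $g(u)=-\log\tanh^2(u/2)$ decreases in $|u|$ and has integral $\pi^2$ over $\mathbb R$. Enlarge the $s$-interval corresponding to $[y_1,y_2]$ by $1+\log\kappa$ on each side, and cover it by a grid $s_1,\dots,s_n$ of mesh $1/\kappa$. Put $v_j=e^{-s_j}$ and $B(\zeta)=\prod_j(\zeta-v_j)/(\zeta+v_j)$. On $[y_1,y_2]$,
$$-\log B^2=\sum_jg(s-s_j)\ge2\kappa\int_{1/\kappa}^{\log\kappa}g\ge\pi^2\kappa-C\log\kappa .$$
Choose $\kappa=A/\pi^2+C'\log(2A)$ with $C'$ large. Then $B^2\le e^{-A}/4$ there, and $n$ obeys the stated bound.

Let $Q(t)=\prod_j(t-v_j^2)$. Define the polynomial $V$ of degree $2n$ by $V/Q^2=(B^2+B^{-2})/2$ at $t=\zeta^2$. Then $V>0$ on $t>0$, and $|V(-w)|\le Q(-w)^2$ for $w\ge0$. Also $Q^2/V\le e^{-A}/2$ on the support of $\mu$.

If $\mu$ is supported on at most $n$ points, set $F_n=F$. Otherwise, let $P$ be the $n$th orthogonal polynomial for $d\mu/V$. Gauss quadrature gives positive masses $\mu_j$ at its zeros $t_j$ that reproduce $\int(u/V)\,d\mu$ for all polynomials $u$ of degree below $2n$. Set $F_n(w)=\sum_j\mu_j/(w+t_j)$.

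Apply the quadrature to $u(t)=\{V(t)P(-w)^2-V(-w)P(t)^2\}/(w+t)$. This gives
$$F(w)-F_n(w)=V(-w)\int\frac{P(t)^2}{P(-w)^2}\,\frac{d\mu(t)}{V(t)(w+t)} .$$
The polynomial $Q/Q(-w)-P/P(-w)$ is divisible by $w+t$, so it is orthogonal to $P$ for the measure $d\mu/\{V(w+t)\}$. Replacing $P$ by $Q$ can therefore only increase the integral. Hence $|F-F_n|\le e^{-A}F/2$ for $w\ge0$.

Take $r=1+F_n$. The error bound follows from $F/(1+F)\le\min\{1,\log(1+F)\}$. The zeros of $r$ interlace its poles, and the leftmost is at least $-y_2^2-\sum_j\mu_j\ge-3y_2^2$. Finally, $r\in\mathcal R_{n,n}$ by (A.3). ∎

### B.2 Upper Bound

**Lemma 3.** *Let $S\ge3$ and $0\le s_0\le S$. Suppose that $a=1$, or that $a=\alpha$ and $S\ge L$. Put*
$$n_0=I_a(S,s_0)+CS^{3/2}\log S,\qquad M_0=CSe^{s_0},$$
*except that $n_0=0$ if $I_a(S,s_0)=0$, and $M_0=0$ if $s_0=0$. If $\min(p,q-1)\ge n_0$ and $\max(p,q-1)\ge n_0+M_0$, then some $h=rf_a$ with $r\in\mathcal R_{p,q}$ satisfies*
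$$h\ge cf,\qquad H(f,h)\le CS^2e^{-S},\qquad|\rho_j|,|\rho_j'|\le1-ce^{-\max(S,L)} .$$

*Proof.* One moving-average root supplies $r_*$. We split $\theta_a$ into four parts and multiply their approximants. Let $\mathcal D$ be the interval $\{s>s_0:(S-s)/2>b_a(s)\}$.

*The part on $(0,s_0]$.* Put $y_0=e^{-s_0}$ and
$$W(z)=\exp\Big\{-\int_{y_0}^1\frac{(1+z)\,\theta_a(y)}{1+y-(1-y)z}\,dy\Big\}.$$
The factor to be approximated is $|W(e^{i\omega})|^2$. On $|z|\le1+y_0$, the function $W$ is analytic and $|\log W|\le CS$. By Cauchy's estimates, the Taylor polynomials of $W$ and $1/W$ of degree $\lfloor M_0\rfloor$ have relative error at most $e^{-S}$ on $|z|\le1+y_0/2$. In particular, they have no zeros there. We use the first as a moving-average factor if $q-1\ge p$, and the second as an autoregressive factor otherwise.

*The part on $\mathcal D$.* The nonregular portion lies in a bounded number of intervals of bounded length. On each, write $\theta_a$ as a sum of four functions of constant sign bounded by $1$, and apply Lemma 2 with $A=S$. This costs order $O(S\log S)$.

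Cut the regular portion into $O(\sqrt S)$ intervals of length at most $\sqrt S$. On each, apply Lemma 2 with
$$A=\log S+\sup\{(S-s)/2-b_a(s)\},$$
the supremum being over that interval. Since $b_a$ is Lipschitz on $\mathcal D$, the total order is at most $n_0$. By (A.1) and $|\theta_a|\le Ce^{-b_a}$, the total logarithmic error is $O(1)$ uniformly and $O(e^{-S/2})$ in $L^2$.

*The rest of $(s_0,S]$.* We approximate this factor by $1$. Here $|\theta_a|\le Ce^{-(S-s)/2}$. By (A.1), the logarithmic error is $O(1)$ uniformly and $O(Se^{-S/2})$ in $L^2$.

*The part on $s>S$.* We again use $1$. The negative part of $\theta_a$ has bounded integral in $s$ over this range. For $a=\alpha$ this holds because $S\ge L$, and for $a=1$ because $\theta_1\ge0$ on $s>L$. With $\varepsilon=e^{-S}$, Lemma 1 shows that the contribution $v$ to $\log(h/f)$ satisfies
$$-C\le v\le C+(\tfrac12-c)\log(1+\varepsilon^2/\lambda^2),\qquad|v|\le2\log(1+\varepsilon^2/\lambda^2).$$

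Combining the four parts gives $h\ge cf$. On $|\lambda|>\varepsilon$, the function $\log(h/f)$ is bounded and has squared $L^2$ norm $O(S^2\varepsilon)$. On $|\lambda|\le\varepsilon$, we have $h/f\le C(\varepsilon/|\lambda|)^{1-2c}$, whose integral is $O(\varepsilon)$. This proves the bound on $H$. The root bound follows from the first part, Lemma 2 and (A.3). ∎

### B.3 Lower Bound

We test the approximation error against a Blaschke product, a device familiar from lower bounds for Markov functions (e.g., Andersson, 1994). Applying it to a unimodular function lets us work with the weak discrepancy $\delta$.

**Lemma 4.** *Let $\{a_0,a_1\}=\{\alpha,1\}$, $S\ge3$ and $M=\max(p,q)\ge1$. If $a\in\mathcal A$, $|a-a_0|\ge\epsilon$, $r\in\mathcal R_{p,q}$ and $\delta(f,rf_a)\le e^{-S}$, then*
$$\min(p,q)\ge I_{a_1}(S,\log M)-CS\log S .$$

*Proof.* Write $b=b_{a_1}$. By Lemma 1, $|\theta_a|\ge ce^{-b}$ on the regular intervals.

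*Step 1: smoothing the phase.* Let $\Omega$ be the union of the regular intervals, intersected with $s<S$. Let $\Omega'$ be the set of points at distance at least $1$ from the complement of $\Omega$. Choose a smooth cutoff $0\le\chi\le1$, compactly supported in $\Omega$ and equal to $1$ on $\Omega'$. Put $\theta=\chi\theta_a$.

The difference $\theta_a-\theta$ is supported on $s>S$ and on a bounded number of intervals of bounded length. Bound the first part by (A.1). Approximate the others by Lemma 2 with $A=S$, as in the preceding proof. We obtain $\tilde r\in\mathcal R_{p+d,q+d}$, with $d\le CS\log S$, such that
$$\log(\Psi_\theta/\tilde r)=V_1+V_2,\qquad\|V_1\|_2^2+\|V_2\|_1\le Ce^{-S}.$$

*Step 2: a unimodular function.* Put $\zeta=(1-e^{i\omega})/(1+e^{i\omega})=-i\lambda$. Then $\tilde r=|R(\zeta)|^2$, where $R$ is a positive multiple of
$$\prod_{j=1}^{M+d}\frac{\zeta+u_j}{\zeta+v_j},\qquad\operatorname{Re}u_j,\ \operatorname{Re}v_j>0.$$
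Both lists are closed under conjugation. At most $q+d$ of the $u_j$, and at most $p+d$ of the $v_j$, differ from $1$.

The function
$$W(\zeta)=R(\zeta)^{-1}\exp\Big\{-\int\frac{\theta(y)}{y+\zeta}\,dy\Big\}$$
is analytic and zero-free on the closed right half-plane, including infinity. On the boundary, $\log|W|^2=V_1+V_2$. There $\Phi(\zeta)=W(\zeta)/W(-\zeta)$ equals $\exp\{i(\tilde V_1+\tilde V_2)\}$, where tildes denote conjugate functions.

Conjugation is bounded on $L^2$, and Kolmogorov's inequality states that $\langle\mathbf 1_{\{|\tilde V_2|>t\}}\rangle\le C\|V_2\|_1/t$ (Katznelson, 2004, Chapter III). Since $|\Phi-1|\le|\tilde V_1|+\min(2,|\tilde V_2|)$, we get
$$\|\Phi-1\|_2\le Ce^{-S/2}.\tag{B.1}$$

Write $B_u=\prod_j(u_j-\zeta)/(u_j+\zeta)$, and define $B_v$ likewise. Then $\Phi=\Phi_0B_u/B_v$, where
$$\Phi_0(\zeta)=\exp\int\theta(y)\Big(\frac1{y-\zeta}-\frac1{y+\zeta}\Big)dy .$$
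As $\theta$ is $C^1$, the function $\Phi_0$ has continuous boundary values $e^{E\pm i\pi\theta}$ on the two sides of the positive axis. Here
$$E(s)=\text{p.v.}\int\frac{\theta(s')}{\sinh(s-s')}\,ds'.$$
The kernel has the integrable primitive $\log|\tanh((s-s')/2)|$. So $|\int_j^{j+1}E\,ds|\le C$ for every $j$.

*Step 3: testing.* Choose a real Blaschke product $B_0$ of degree at most three, with zeros at endpoints of regular intervals, such that $B_0\theta\ge0$. Then $|B_0|\ge c$ on $\Omega'$. Fix $[j,j+1]\subset\Omega'$, and put
$$y_0=e^{-j},\qquad G(\zeta)=B_u(\zeta)B_0(\zeta)\frac{y_0}{(\zeta+y_0)^2}.$$
Cauchy's theorem gives $\int_{i\mathbb R}B_vG\,d\zeta=0$. By (B.1) and the Cauchy–Schwarz inequality,
$$\Big|\int_{i\mathbb R}\Phi_0B_uG\,d\zeta\Big|=\Big|\int_{i\mathbb R}(\Phi-1)B_vG\,d\zeta\Big|\le Ce^{-S/2}y_0^{-1/2}.$$
Collapsing the contour onto the positive axis shows that the left side equals
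$$2\int_0^\infty e^E\sin(\pi\theta)\,B_0B_u^2\,\frac{y_0\,dy}{(y+y_0)^2}.$$
This integrand is nonnegative. Restricting it to $s\in[j,j+1]$ gives $\int_j^{j+1}e^{E-b}B_u^2\,ds\le Ce^{-(S-j)/2}$. By Jensen's inequality,
$$\int_j^{j+1}-\log B_u^2\,ds\ge\int_j^{j+1}\Big(\frac{S-s}2-b(s)\Big)ds-C.\tag{B.2}$$

*Step 4: counting roots.* The left side of (B.2) is nonnegative. On each such interval, $b$ either varies by $O(1)$ or is identically infinite. So we may replace the integrand on the right by its positive part. Summing over integers $j\ge\log M$ gives
$$\int_{\log M}^\infty-\log B_u^2\,ds\ge\pi^2I_{a_1}(S,\log M)-CS .$$
Since $|u-y|/|u+y|\ge\big||u|-y\big|/(|u|+y)$, each $u_j$ contributes at most $\int g=\pi^2$ to the left side. Each $u_j=1$ contributes at most $C/M$. The left side is therefore at most $\pi^2q+C(d+1)$.

This proves the bound for $q$. Replacing $\Phi$ by $1/\Phi$ proves it for $p$. ∎

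### B.4 Proof of Theorem 1

Define $\sigma_a(x)=\sup\{\sigma:J_a(\sigma)\le x\}$. Each $J_a$ is continuous, and strictly increasing where positive. Also $\sigma_\alpha(0)=0<\min(1,2\beta')=\sigma_1(0)$. Section 3.1 therefore gives
$$\sigma_1(x)>\sigma_\alpha(x)\quad(0\le x<x_*),\qquad\sigma_\alpha(x)>\sigma_1(x)>\nu_*\quad(x>x_*).\tag{B.3}$$

Put $U=L+\Lambda$ and $M=\max(p,q)$. Passing to a subsequence, assume that
$$L/U\to l,\qquad(\log M)/U\to z,\qquad\min(p,q)/U^2\to x.$$
Let $\tilde J_a(\sigma)=\lim U^{-2}I_a(\sigma U,\log M)$ and $\tilde\sigma_a=\sup\{\sigma:\tilde J_a(\sigma)\le x\}$. The hypothesis says that $z+\sqrt{x/x_*}$ is below $l$ when $a_0=1$, and above $l$ when $a_0=\alpha$. Let $a_1$ be the other exponent.

If $z<l$, a change of variable gives
$$\tilde\sigma_a=z+(l-z)\,\sigma_a\big(x/(l-z)^2\big),$$
and (B.3) shows that $\tilde\sigma_{a_0}>\tilde\sigma_{a_1}$.

If $z\ge l$, then $a_0=\alpha$, and either $x>0$ or $z>l$. On the rescaled range of integration $u>z$, the term subtracted in $\tilde J_1$ is zero, while that in $\tilde J_\alpha$ is $\beta(u-l)>0$. Again $\tilde\sigma_{a_0}>\tilde\sigma_{a_1}$.

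Choose $\tilde\sigma_{a_1}<\sigma'<\sigma''<\tilde\sigma_{a_0}$. Note that $\sigma''>z$, and that $\sigma''>l$ when $a_0=\alpha$. Since $\tilde J_{a_1}(\sigma')>x$, Lemma 4 shows that eventually
$$K_{p,q}(a)\ge ce^{-\sigma'U}\qquad\text{whenever }|a-a_0|\ge\epsilon .$$

Now apply Lemma 3 with $S=\sigma''U$. Take $s_0=0$ if $z=0$, and otherwise $s_0=z'U$ with $z'$ slightly below $z$. If $x>0$, the order conditions hold because $\tilde J_{a_0}(\sigma'')<x$. If $x=0$, they hold because $\sigma''<\tilde\sigma_{a_0}$ makes the interval $\mathcal D$ eventually empty. Hence $K_{p,q}(a_0)\le CU^2e^{-\sigma''U}$, and the theorem follows. ∎

## Appendix C: Likelihood Calculations

By scale invariance, assume that $f=\Psi_\eta$. Condition (C1) implies that $f$ is nondecreasing on $(0,\pi)$ and that $f/\sin^2(\omega/2)$ is nonincreasing.

Below, $P$ denotes a polynomial in $e^{i\omega}$ of degree less than $N$. Since $|P|^2\le N\langle|P|^2\rangle$, the frequencies $|\omega|\ge1/N$ carry at least half of $\langle|P|^2\rangle$.

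### C.1 The Likelihood of a Good Approximation

**Lemma 5.** *If $h\ge cf$, then $\mathrm E_f\{\ell_N(f)-\ell_N(h)\}\le CNH(f,h)$. Moreover, with probability $1-O(1/\log N)$,*
$$\ell_N(h)-\ell_N(f)\ge-\{1+NH(f,h)\}\log N .$$

*Proof.* Let $f^*(\omega)=f(\max\{|\omega|,1/N\})$. The preceding observations give $\langle f^*|P|^2\rangle\le2\langle f|P|^2\rangle$. They also give $f^*(\omega)\le(1+N|\omega-u|)^2f^*(u)$, with distance measured on the circle.

The de la Vallée Poussin kernel reproduces $P$ and is bounded in modulus by $CN(1+N|u|)^{-2}$. The Cauchy–Schwarz inequality then gives
$$f(\omega)|P(\omega)|^2\le CN\langle f|P|^2\rangle .$$

Choose polynomials $P_1,\dots,P_N$ that are orthonormal for $f$ and orthogonal for $h$. The last display implies $f\sum_j|P_j|^2\le CN$. Put $\mu_j=\langle h|P_j|^2\rangle\ge c$. Since $(\sqrt\mu-1)^2$ is convex in $\mu$, Jensen's inequality bounds the expectation as follows:
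$$\frac12\sum_j(\mu_j^{-1}-1+\log\mu_j)\le C\sum_j(\sqrt{\mu_j}-1)^2\le CNH(f,h).$$
The negative part of $\ell_N(f)-\ell_N(h)$ has mean at most $1$, so Markov's inequality gives the second claim. ∎

### C.2 A Uniform Upper Bound

The next proof uses the standard combination of a net with Hellinger affinities (e.g., Wong and Shen, 1995).

We also use Szegő's theorems (Simon, 2005, Chapters 2 and 6). If $h$ and $\log h$ are integrable and $\log h$ has Fourier coefficients $c_j$, then
$$0\le\log\det\Sigma_N(h)-N\langle\log h\rangle\le\sum_{j\ge1}j|c_j|^2 .\tag{C.1}$$

**Lemma 6.** *With probability tending to one, the following holds for all orders with $m=p+q\le\sqrt N$. Every maximizer $h$ of $\ell_N$ over $\mathcal M_{p,q}$ satisfies*
$$\ell_N(h)-\ell_N(f)\le\min\big\{C(m+1)\log N,\ C(m+1)^2\log N-cN\delta(f,h)\big\}.$$

*Proof. Step 1: very low frequencies.* Consider spectra $r\Psi_\theta$, where $r$ obeys the root restriction and $\theta$ is $\eta$ or $\eta_a$, possibly set to zero below a cutoff. By (C1) and (A.2), $c\omega^2\le\Psi_\theta\le C|\omega|^{c-1}$. Also $\max r/\min r\le(2N^2)^{2m}$.

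Put $\varepsilon=N^{-C_1(m+1)}$. The form $\langle r\Psi_\theta|P|^2\rangle$ is at least $cN^{-2}(\min r)\langle|P|^2\rangle$. The frequencies $|\omega|<\varepsilon$ contribute at most $CN\varepsilon^c(\max r)\langle|P|^2\rangle$. For large $C_1$, this is at most a fraction $N^{-2}$ of the total.

Consequently, if two such spectra have logarithms within $N^{-2}$ on $|\omega|\ge\varepsilon$, their covariance matrices agree within factors $e^{\pm1/N}$ as quadratic forms.

*Step 2: determinants.* Setting $\theta$ to zero on $y<\varepsilon^2$ changes $\log\det\Sigma_N$ by at most $1$, by Step 1. It changes the mean log-spectrum by $O(\varepsilon^2)$. Differentiating the logarithm of (A.3) in $y$ shows that the truncated log-spectrum has Fourier coefficients
$$|c_j|\le\{m(1-N^{-2})^j+2(1-\varepsilon^2)^j\}/j .$$
The middle term of (C.1) is therefore at most $C(m+1)^2\log N$, both for $f$ and for every $h\in\mathcal M_{p,q}$.

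Define
$$d_N(h)=-\log\mathrm E_f\,e^{\{\ell_N(h)-\ell_N(f)\}/2}=\tfrac12\log\det\Sigma_N\big(\tfrac{f+h}2\big)-\tfrac14\log\det\Sigma_N(f)-\tfrac14\log\det\Sigma_N(h).$$
This is nonnegative. Applying the lower bound in (C.1) to $(f+h)/2$ also gives
$$d_N(h)\ge\tfrac N2\big\langle\log\cosh\big(\tfrac12\log(f/h)\big)\big\rangle-C(m+1)^2\log N\ge cN\delta(f,h)-C(m+1)^2\log N.\tag{C.2}$$

*Step 3: a net.* With probability tending to one, the sum of squares of the data lies in $[N^{-1},N^2]$. When $\varkappa=0$ in (2.2), the covariance eigenvalues lie between $N^{-C(m+1)}$ and $N^{C(m+1)}$. So on this event every maximizer has $|\varkappa|\le N$.

Partition the range of $(a,\varkappa,\rho,\rho')$ into cubes of side $N^{-5}$, and choose a member $h'$ from each nonempty cube. There are at most $N^{C(m+1)}$ of these. Within a cube, log-spectra differ by at most $CN^{-5}(1+mN^2+|\log|\omega||)$.

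Put $h''=e^{1/N}h'$. For $h$ in the same cube as $h'$, Step 1 gives $\Sigma_N(h)\le\Sigma_N(h'')\le e^{2/N}\Sigma_N(h)$. Hence $\ell_N(h)\le\ell_N(h'')+1$. The bound on the log-spectra also gives $\delta(f,h)\le C\delta(f,h'')+CN^{-2}$.

By Markov's inequality,
$$\mathrm P\{\ell_N(h'')-\ell_N(f)>2t-2d_N(h'')\}\le e^{-t}.$$
Take $t=C'(m+1)\log N$ with $C'$ large, and sum over the nets for all $(p,q)$. The two bounds follow from $d_N\ge0$ and (C.2). ∎

### C.3 Proof of Theorem 2

Set $(a_0,a_1)=(1,\alpha)$ in case (a), and $(a_0,a_1)=(\alpha,1)$ in case (b). By (B.3), we can choose
$$\sigma_{a_1}(x)<\sigma'<\sigma''<\min\{\sigma_{a_0}(x),\nu\},$$
with $\sigma''>1$ in case (b).

Lemma 3, with $S=\sigma''L$ and $s_0=0$, gives $h_0\in\mathcal M_{p,q}$ with $h_0\ge cf$ and $H(f,h_0)\le T^{-\sigma''+o(1)}$. The maximizer $\hat h$ has likelihood at least that of $h_0$. So Lemmas 5 and 6 imply that, with probability tending to one,
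$$\delta(f,\hat h)\le T^{-\sigma''+o(1)}+N^{-1}T^{o(1)}\le T^{-\sigma'}.$$
On this event, if $|\hat\alpha_{p,q}-a_0|\ge\epsilon$, Lemma 4 gives $\min(p,q)\ge\{J_{a_1}(\sigma')-o(1)\}L^2$. This contradicts $J_{a_1}(\sigma')>x$.

In case (c), choose $\sigma\in(\nu,2\nu)$ with $J_\alpha(\sigma)<x$ and $J_1(\sigma)<x$. For each of the two exponents, Lemma 3 gives $h\in\mathcal M_{p,q}$ with $h\ge cf$ and $NH(f,h)\to0$. Lemma 5 and Pinsker's inequality finish the proof. ∎

### C.4 Proof of Theorem 3

Label the two exponents so that $J_{a_0}(\nu)<J_{a_1}(\nu)$. Choose $\sigma\in(\nu,2\nu)$ with $J_{a_0}(\sigma)<J_{a_1}(\nu)$. Lemma 3 gives a candidate $h_0\ge cf$ with $NH(f,h_0)\to0$ and total order
$$m_0=\{2J_{a_0}(\sigma)+o(1)\}L^2 .$$

Let $\hat h$ be the selected fit and $\hat m$ its total order. By Lemma 5, with probability tending to one,
$$\ell_N(\hat h)-\ell_N(f)\ge\tau_N(\hat m-m_0)-2\log N .$$
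The first bound of Lemma 6 gives $\hat m\le(1+o(1))m_0$. The second then gives $\delta(f,\hat h)\le N^{-1+o(1)}$.

If $|\hat\alpha-a_0|\ge\epsilon$, Lemma 4 forces $\hat m\ge\{2J_{a_1}(\nu)-o(1)\}L^2$, a contradiction. ∎

### C.5 Proof of Proposition 1

Since $n/T\to\infty$, (C2) and (A.2) give $\eta(y/n)\to(1-\alpha)/2$ for each $y>0$. Dominated convergence in the definition of $\Psi_\eta$ then yields
$$f(u/n)/f(1/n)\to|u|^{1-\alpha}.$$
By the monotonicity properties of $f$, this ratio is at most $\max(1,u^2)$.

The filter has squared gain $F_n=\sin^4(n\omega/2)/\sin^4(\omega/2)$. A second application of dominated convergence gives
$$V_n:=\mathrm E\hat V_n=\langle fF_n\rangle\sim c_\alpha n^3f(1/n),\qquad c_\alpha>0.$$
Hence $V_{2n}/V_n\to2^{2+\alpha}$. Also $\sup(fF_n)\le CnV_n$, so Gaussianity gives
$$\operatorname{var}\hat V_n\le CN^{-1}\langle(fF_n)^2\rangle\le C(n/N)V_n^2=o(V_n^2).$$
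The same bound holds with $2n$ in place of $n$. ∎

## References

Andersson, J.-E. (1994). "Best rational approximation to Markov functions." *Journal of Approximation Theory*, 76: 219–232.

Aronszajn, N. and Donoghue, W.F. (1956). "On exponential representations of analytic functions in the upper half-plane with positive imaginary part." *Journal d'Analyse Mathématique*, 5: 321–388.

Beckermann, B., Bisch, J., and Luce, R. (2021). "On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices." arXiv:2106.05098.

Bhansali, R.J., Giraitis, L., and Kokoszka, P.S. (2006). "Estimation of the memory parameter by fitting fractionally differenced autoregressive models." *Journal of Multivariate Analysis*, 97: 2101–2130.

Cai, C. (2026). "A GPH-filtered Hannan–Rissanen information criterion for ARFIMA order selection." arXiv:2606.04561.

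Chen, W.W. and Deo, R.S. (2006). "Estimation of mis-specified long memory models." *Journal of Econometrics*, 134: 257–281.

Gonchar, A.A. (1978). "On the speed of rational approximation of some analytic functions." *Mathematics of the USSR-Sbornik*, 34: 131–145.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd edition. Cambridge University Press.

Ling, Y., Lysy, M., Seim, I., Newby, J.M., Hill, D.B., Cribb, J., and Forest, M.G. (2019). "Measurement error correction in particle tracking microrheology." arXiv:1911.06451.

Martin, G.M., Nadarajah, K., and Poskitt, D.S. (2014). "Issues in the estimation of mis-specified models of fractionally integrated processes." arXiv:1407.1347.

McKinley, S.A., Yao, L., and Forest, M.G. (2009). "Transient anomalous diffusion of tracer particles in soft matter." *Journal of Rheology*, 53: 1487–1506.

Moulines, E. and Soulier, P. (1999). "Broadband log-periodogram regression of time series with long-range dependence." *Annals of Statistics*, 27: 1415–1439.

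Newman, D.J. (1964). "Rational approximation to $|x|$." *Michigan Mathematical Journal*, 11: 11–14.

Savin, T. and Doyle, P.S. (2005). "Static and dynamic errors in particle tracking microrheology." *Biophysical Journal*, 88: 623–638.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society.

Song, Y. (2026). "The cost of long memory: State, context, and stability complexity in sequence models." arXiv:2610.08816.

Stahl, H. (2003). "Best uniform rational approximation of $x^\alpha$ on $[0,1]$." *Acta Mathematica*, 190: 241–306.

Wong, W.H. and Shen, X. (1995). "Probability inequalities for likelihood ratios and convergence rates of sieve MLEs." *Annals of Statistics*, 23: 339–362.
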